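# Almost Global Stability of Lag-Compensated Attitude Control on SO(3) Despite False Lock on Every Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a geometrized linear attitude controller can be almost globally asymptotically stable (AGAS) on SO(3) when its restriction to every single axis is not. We show that it can. The controllers considered are cascades. The rate loop is stable, identical on the three axes, and not positive real. The attitude loop applies to the chordal error vector a lag filter with a small high-frequency gain $\lambda$, an additional DC gain $K$, and a sufficiently slow pole. On one axis, false lock appears at $K\sim\Gamma_1/\lambda$. Beyond this gain, no Lyapunov function can decrease everywhere off the equilibria, so existing LMI and sum-of-squares tests must fail. On SO(3), the loop nevertheless remains AGAS up to $K\sim\Gamma_2/\lambda^2$. The constant $\Gamma_2\in(0,\infty]$ is explicit, and it is sharp when the phase of the rate loop has negative slope. For a proportional rate loop with a first-order lag, there is no upper limit on $K$.

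## 1 Introduction

A linear attitude controller is *geometrized* by replacing its angular error with an error vector on SO(3). Almost global stability of such controllers is well established for PID laws [2,3], and higher-order filters have been treated in attitude estimation [4]. Aslam, Khan, Haydar, Akhtar and Riaz [1] extended an earlier single-axis analysis to general dynamic compensators on SO(3), and obtained a test in the form of linear matrix inequalities (LMIs). More recently, Geyer et al. [5] searched over polynomial Lyapunov functions by sum-of-squares programming.

These certificates show that *every* trajectory approaches the set of equilibria. If a controller treats all axes alike, then rotations about a fixed axis form an invariant subsystem, which the certificates must also cover. This subsystem is a phase-locked loop. With enough phase lag and DC gain, it suffers from *false lock*: the controller sustains a permanent rotation [6,7]. Lag filters, which serve as implementable integrators in [1], are used precisely to raise the DC gain. It is therefore natural to ask whether a controller that false-locks on every axis must fail on SO(3).

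We show that it need not. At low attitude gain, the phase lag that sustains a spin also makes the spin unstable to tilting. The body then moves toward a tumble during which the attitude error is always a half-turn. The chordal error vector vanishes on this tumble, so the state of the lag filter leaks away and the body slows down. The vanishing of this vector at $180^\circ$ is usually regarded as a drawback, but here it removes false lock.

For identical rate loops, a small gain $\lambda$ and a slow lag pole, this mechanism raises the admissible DC gain from order $\lambda^{-1}$ to at least order $\lambda^{-2}$, and in some cases to infinity. To our knowledge, these are the first AGAS results for geometrized linear compensators that hold beyond the single-axis stability limit.

Several ingredients have precedents. The single-axis threshold is the classical false-lock balance [6,7]. An invariant set of half-turn motions appears, as an unstable set, in the observer analysis of Mahony, Hamel and Pflimlin [8]. Markdahl, Thunberg and Gonçalves [9] showed that extra dimensions destabilize spurious *equilibria* in consensus on spheres. The use of volume expansion to discard null sets is in the spirit of Rantzer [10].

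Section 2 collects two standard tools, and Section 3 states the problem. Section 4 contains the results and proofs, Section 5 applies them to two rate loops, and Section 6 concludes.

## 2 Preliminaries

For $R\in\mathrm{SO}(3)$, the chordal error function and its error vector are
$$\Psi=\tfrac12\operatorname{tr}[I-R],\qquad e=\tfrac12(R-R^\top)^\vee .$$
Along $\dot R=R\omega^\times$, we have
$$\dot\Psi=e\cdot\omega,\qquad \dot e=E\omega,\qquad E=\tfrac12(\operatorname{tr}[R]I-R^\top). \tag{1}$$
The vector $e$ satisfies $|e|\le1$. It vanishes only at $I$ and at the half-turns, where $\Psi=2$ and $\operatorname{tr}E=-1$. In terms of a unit quaternion $(q_0,q)$,
$$2\dot q_0=-q\cdot\omega,\qquad 2\dot q=q_0\omega+q\times\omega,\qquad e=2q_0q. \tag{2}$$
An equilibrium is AGAS if it is Lyapunov stable and attracts all initial states outside a Lebesgue null set.

**Lemma 1** (Persistence of attracting manifolds [11,12]). *Let $\mathcal M$ be a compact invariant $C^3$ manifold of a smooth flow. Suppose that tangent vectors grow or decay at exponential rate at most $a$, and that normal vectors decay at a rate greater than $4a$. Then $\mathcal M$ has a neighborhood $U$ such that every sufficiently $C^3$-close vector field has:*

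1. *an invariant manifold $\tilde{\mathcal M}$, which contains all complete trajectories in $U$ and tends to $\mathcal M$ in $C^1$ as the perturbation vanishes;*
2. *a $C^1$ submersion $\pi:U\to\tilde{\mathcal M}$ such that the trajectories through $p$ and $\pi(p)$ converge to each other exponentially.*

We apply this lemma to a manifold with boundary, but only for perturbations that vanish near the boundary.

**Lemma 2** (Uniform averages). *Suppose that a continuous function has positive mean for every ergodic measure of a flow on a compact forward-invariant set. Then, for all large $T$, its averages over $[0,T]$ along trajectories in this set have a common positive lower bound.*

*Proof.* Otherwise, a weak limit of empirical measures is invariant and has nonpositive mean. So does one of its ergodic components. ∎

## 3 Problem Formulation

After the cancellation torque of [1] is applied, the attitude and velocity errors satisfy $\dot R=R\omega^\times$ and $J\dot\omega=u$. We consider the cascade
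$$u=JK_\omega(s)(\omega_{\rm ref}-\omega),\qquad \omega_{\rm ref}=-\Big(\lambda+\frac{\varepsilon K}{s+\varepsilon}\Big)e,$$
where $K_\omega$ is scalar and proper, and $\lambda,K,\varepsilon>0$. This is a compensator of the form studied in [1].

We assume that the rate loop is internally stable, and write
$$h(s)=\frac{K_\omega(s)}{s+K_\omega(s)}=C(sI-A)^{-1}B .$$
Thus $A\in\mathbb R^{n\times n}$ is Hurwitz and $h(0)=1$. With $(A,B,C)$ acting on each axis separately, the closed loop is
$$\dot R=R(C\chi)^\times,\qquad \dot\chi=A\chi+B(b-\lambda e),\qquad \dot b=-\varepsilon(b+Ke), \tag{3}$$
where $\chi\in\mathbb R^n\otimes\mathbb R^3$, and $b\in\mathbb R^3$ is the state of the lag filter.

For each unit vector $a$, the states with $R=\exp(\theta a^\times)$ and with $b,\chi$ along $a$ form an invariant set. On it, $e=a\sin\theta$. We call this subsystem the *single-axis loop*. It is the same for every $a$.

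**Problem 1.** Determine the gains $K$ for which the equilibrium $(I,0,0)$ of (3) is AGAS, and compare them with the gains for which the single-axis loop is AGAS.

We study this problem for small $\lambda$ and a slow lag pole. A property holds *for slow lags* if it holds for all $\varepsilon\in(0,\varepsilon_0)$, where $\varepsilon_0>0$ may depend on the rate loop, $\lambda$ and $K$.

Write $h(i\nu)=r(\nu)+im(\nu)$, and assume that $r$ is negative somewhere. This is automatic if $h$ has relative degree at least two, since then $\int r=0$. Let $\mathcal Z$ be the finite set of positive zeros of $r$, and define
$$d(\nu)=m(\nu)\big(1-\nu r'(\nu)\big),$$
$$\Gamma_1=\min_{r(\nu)<0}\frac{2\nu^2}{|r(\nu)|},\qquad \Gamma_2=\min_{\nu\in\mathcal Z,\ d(\nu)>0}\frac{4\nu^3}{d(\nu)}, \tag{4}$$
with $\min\emptyset=\infty$. Stability will be proved under either of two hypotheses:

- **(H1)** $K\le\Gamma/\lambda^2$, for a fixed $\Gamma<\Gamma_2$.
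- **(H2)** $d<0$ on $\mathcal Z$ and $\lim_{\nu\to\infty}\nu^2r(\nu)<0$, with $K>0$ arbitrary.

Throughout, "small $\lambda$" means $\lambda<\lambda_0$, where $\lambda_0$ depends on the rate loop and on any fixed constant $\Gamma$, **but not on $K$**.

## 4 Main Results

### 4.1 Elimination of the Rate-Loop States

Set $\varepsilon=0$ and $\chi=-A^{-1}Bb-\lambda x$. This gives the *frozen system*, in which $b$ is constant:
$$\dot R=R(b-\lambda y)^\times,\qquad \dot x=Ax+Be,\qquad y=Cx. \tag{5}$$
In Sections 4.1 and 4.2, the constants in $O(\cdot)$ depend only on the rate loop.

**Proposition 1.** *For small $\lambda$, the complete trajectories of (5) with bounded $x$ fill the graph of a $C^3$ map $x=X(R,b)$. This map is bounded and Lipschitz, uniformly in $\lambda$ and $b$, and is equivariant under rotations of the axes. Its graph attracts every trajectory at a uniform exponential rate, and satisfies the rate condition of Lemma 1.*

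*Proof.* We use the Lyapunov–Perron method, and check that it is uniform in $b$. Choose $\alpha>0$ with $\|e^{At}\|=O(e^{-\alpha t})$. Given a bounded continuous function $x$ on $(-\infty,0]$, let $R^x$ solve the first equation of (5) with a prescribed value at $t=0$. Set
$$(\mathcal Tx)(t)=\int_{-\infty}^te^{A(t-s)}Be(R^x(s))\,ds .$$
This function is $O(1)$. Any two attitude trajectories satisfy
$$\tfrac{d}{dt}(R_1R_2^\top)=R_1(\omega_1-\omega_2)^\times R_2^\top, \tag{6}$$
in which a common $b$ cancels.

Hence $\mathcal T$ has Lipschitz constant $O(\lambda)$ in each norm $\sup_{t\le0}e^{\eta t}|x(t)|$ with $\alpha/10\le\eta\le\alpha/2$. It also has Lipschitz constant $O(1)$ in $(R(0),b)$. The value at $t=0$ of its fixed point defines $X$. Contraction on this scale of norms gives $C^3$ dependence on parameters [13], and uniqueness gives equivariance.

Along any trajectory, $\tilde x=x-X(R,b)$ obeys $\dot{\tilde x}=A\tilde x+O(\lambda|\tilde x|)$, so it decays at rate at least $\alpha/2$. By (6), the tangential rates are $O(\lambda)$. ∎

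Now fix $\lambda$ and $K$. Every trajectory of (3) enters, and remains in, a compact set on which $|b|\le K+1$. This set can be chosen independently of $\varepsilon$. Cut off the $\varepsilon$-term outside $|b|\le K+2$, and apply Lemma 1 to the graph over a larger ball. For small $\varepsilon$, the compact set is carried into $U$ in a fixed time.

On the perturbed manifold, for $|b|\le K+2$, we obtain the *reduced system*
$$\dot R=R\,\tilde\omega(R,b)^\times,\qquad \dot b=-\varepsilon(b+Ke). \tag{7}$$
Here $\tilde\omega(I,0)=0$, and $\tilde\omega\to b-\lambda CX$ in $C^1$ as $\varepsilon\to0$. Preimages under $\pi$ of null sets are null, and preimages of open sets are open. It therefore suffices to prove or disprove AGAS for (7).

### 4.2 Averages of the Frozen System

Along (7),
$$\tfrac{d}{dt}\tfrac12|b|^2=-\varepsilon F,\qquad F=b\cdot(b+Ke). \tag{8}$$
Fix $b$ with $|b|=\nu>0$. Let $\langle\cdot\rangle$ denote the mean with respect to an invariant probability measure of (5) on the graph of $X$. Since $\langle\dot\Psi\rangle=0$,
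$$\langle F\rangle=\nu^2+K\lambda\Phi,\qquad \Phi:=\langle e\cdot y\rangle. \tag{9}$$

**Proposition 2.** *There is a constant $c$ such that, for small $\lambda$, every $\nu>0$ and every invariant measure,*
$$\Phi\ge\big(\min\{1,r(\nu)\}-c\lambda\big)\langle|e|^2\rangle .$$

*Proof.* The flow acts unitarily on $L^2$ of the measure. Write its generator as $iD$, with $D$ self-adjoint. Then $y=h(iD)e$, so $\|y\|=O(\|e\|)$ and $\Phi=(e,r(D)e)_{L^2}$.

Let $\Pi_k$, for $k=0,\pm1$, be the orthogonal projector onto the eigenspace of $b^\times$ with eigenvalue $ik\nu$. By (5),
$$i(D-k\nu)R\Pi_k=-\lambda Ry^\times\Pi_k .$$
Let $\Delta(\cdot)$ denote the distance to the set $\{0,\pm\nu\}$. Summing over $k$ gives $\|\Delta(D)R\|=O(\lambda\|e\|)$. Since $e$ is linear in $R$, we also have $\|\Delta(D)e\|=O(\lambda\|e\|)$.

Finally, $r$ is even and Lipschitz with $r(0)=1$, so $r\ge\min\{1,r(\nu)\}-O(\Delta)$ on $\mathbb R$. The Cauchy–Schwarz inequality completes the proof. ∎

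Fix $\nu_*>0$ such that $r\ge1/2$ on $[0,\nu_*]$. For $\nu\ge\nu_*$ we need finer information.

Take $b=(0,0,\nu)$, and describe a vector by $y_\perp=y_1+iy_2$ and $y_3$. Define
$$z=q_0+iq_3,\quad \zeta=q_1+iq_2,\quad S=|\zeta|^2,\quad z^2=(1-S)e^{i\theta},\quad v=\bar z\zeta .$$
Then (2) gives $2\dot z=i\omega_3z-\zeta\bar\omega_\perp$ and $2\dot\zeta=z\omega_\perp-i\omega_3\zeta$, together with
$$e_\perp=(1+e^{i\theta})v,\qquad e_3=(1-S)\sin\theta,\qquad |v|^2=S(1-S).$$

The variable $S=\frac12(1-b\cdot Rb/\nu^2)$ measures tilt, and its extreme values are invariant circles.

- The *axial orbit* $S=0$ consists of the rotations about $b$. On it, $X_\perp=0$ by equivariance.
- The *half-turn orbit* $S=1$ consists of the half-turns about axes orthogonal to $b$. The motion $R\exp(tb^\times)$ stays in this set and has $e\equiv0$, so $X=0$ there.

Since $X$ is Lipschitz, $X_\perp=O(\min\{|z|,|\zeta|\})=O(|v|)$. Hence
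$$\xi=X_\perp/v,\qquad w=C\xi$$
are $O(1)$. By equivariance they depend only on $(S,\theta)$, and they extend continuously to $S=0$ because $X$ is $C^1$.

Substituting $\omega_\perp=-\lambda wv$ and $\omega_3=\nu-\lambda y_3$ gives $\dot v=-(i\nu+\lambda\gamma)v$, where $\gamma=-iy_3+\frac12(1-2S)w$. We obtain the exact equations
$$\begin{aligned}
\dot S&=-\lambda S(1-S)\operatorname{Re}w, &\qquad \dot\xi&=(A+i\nu+\lambda\gamma)\xi+B(1+e^{i\theta}),\\
\dot\theta&=\nu-\lambda(y_3+S\operatorname{Im}w), & \dot x_3&=Ax_3+B(1-S)\sin\theta .
\end{aligned}\tag{10}$$

For small $\lambda$ we have $\nu/2\le\dot\theta\le3\nu/2$, and the return map to $\theta=0$ is increasing in $S$. Thus every ergodic measure, except the half-turn orbit, projects onto a periodic orbit in $(S,\theta)$. Let $S_0\in[0,1)$ be a value of $S$ on this orbit. Then
$$S=S_0+O\big(\lambda S_0(1-S_0)\big).$$

Put $\Theta=\langle\operatorname{Re}w\rangle$. If $S_0>0$, averaging the derivative of $\log\frac S{1-S}$ gives $\Theta=0$. If $S_0=0$, then $-\lambda\Theta$ is the growth rate of a small tilt.

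**Proposition 3.** *Let $\lambda$ be small, let $\nu\ge\nu_*$, and put $\rho=\lambda+S_0$. On each such periodic orbit, with $r=r(\nu)$ and $d=d(\nu)$,*
$$\Theta=r+O(\lambda/\nu^2), \tag{11}$$
$$\Theta=r+\frac{\lambda d}{2\nu}+O\big(\lambda(\rho+|r|)\big), \tag{12}$$
$$\Phi=(1-S_0)\Big[S_0+\frac{1+S_0}{2}\,r+O(\lambda\rho)\Big]. \tag{13}$$

*Proof.* Let $H=h(i\nu)$ and $N=(-i\nu I-A)^{-1}$, so that $CNB=\bar H$. Time derivatives have zero mean. Applying this to $e^{ik\theta}$, for $k\ne0$, and to $\xi$ gives
$$\langle e^{ik\theta}\rangle=\frac\lambda\nu\big\langle e^{ik\theta}(y_3+S\operatorname{Im}w)\big\rangle=O(\lambda/\nu), \tag{14}$$
$$\langle w\rangle=\bar H\big(1+\langle e^{i\theta}\rangle\big)+\lambda CN\langle\gamma\xi\rangle. \tag{15}$$

*Proof of (11).* We have $\dot w=i\nu w+O(1)$, while $\dot y_3$ and $\dot S$ are $O(1)$. Averaging the derivatives of $y_3w$ and $(1-2S)w^2$ shows that both have mean $O(1/\nu)$. Hence $\langle\gamma w\rangle=O(1/\nu)$. Since $H=O(1/\nu)$ and $N=(i/\nu)I+O(\nu^{-2})$, equation (15) gives (11).

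*Proof of (13).* To leading order,
$$\xi=NB-A^{-1}Be^{i\theta}+O(\lambda),\qquad x_3=(1-S_0)\big[\operatorname{Im}(\bar NBe^{i\theta})+O(\lambda)\big]. \tag{16}$$
Indeed, each remainder is a periodic solution of a linear equation with matrix $A+i\nu$ or $A$, and with forcing of the stated size.

The leading terms of $e^{2i\theta}y_3$ and $e^{i\theta}y_3x_3$ contain only odd harmonics of $\theta$. By (14), it follows that
$$\langle e^{2i\theta}\rangle=O(\lambda\rho),\qquad \langle e^{i\theta}y_3x_3\rangle=(1-S_0)O(\lambda).$$
Now average the identity
$$\tfrac{d}{dt}(e^{i\theta}x_3)=(A+i\nu)e^{i\theta}x_3+\tfrac i2B(1-S)(1-e^{2i\theta})-i\lambda(y_3+S\operatorname{Im}w)e^{i\theta}x_3$$
and multiply by $CN$. This yields
$$\langle e^{i\theta}y_3\rangle=(1-S_0)\big[\tfrac i2\bar H+O(\lambda\rho)\big]. \tag{17}$$
Taking imaginary parts gives
$$\langle e_3y_3\rangle=(1-S_0)\big[\tfrac12(1-S_0)r+O(\lambda\rho)\big].$$
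Also, $w=\bar H+e^{i\theta}+O(\lambda)$ by (16), so
$$\operatorname{Re}\langle\bar e_\perp y_\perp\rangle=\big\langle S(1-S)\operatorname{Re}[(1+e^{-i\theta})w]\big\rangle=S_0(1-S_0)\big(1+r+O(\lambda)\big).$$
The sum of the last two expressions is (13).

*Proof of (12).* Equations (14) and (17) give $\langle e^{i\theta}\rangle=i\lambda\bar H/(2\nu)+O(\lambda\rho)$. By (16),
$$\gamma=\tfrac12\big[\bar H+\bar He^{-i\theta}+(1-H)e^{i\theta}\big]+O(\rho),$$
and hence $\langle\gamma\xi\rangle=\frac12\bar H(NB-A^{-1}B)+O(\rho)$. The resolvent identities give
$$CN^2B=-(m'+ir'),\qquad -CNA^{-1}B=i(1-\bar H)/\nu .$$
Substituting into (15), we find
$$\langle w\rangle=\bar H+\frac{\lambda\bar H}{2}\Big(\frac i\nu-m'-ir'\Big)+O(\lambda\rho).$$
The real part is $r+\frac\lambda2(d/\nu-rm')+O(\lambda\rho)$, which proves (12). ∎

The next proposition is the key step. It says that any frozen motion able to sustain the lag state is repelling.

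**Proposition 4.** *Assume (H1) or (H2), and let $\lambda$ be small. If an ergodic measure with $\nu>0$ has $\langle F\rangle\le0$, then $\nu>\nu_*$, the measure is the axial orbit, and $\Theta<0$.*

*Proof.* By (9), $\Phi<0$. This excludes the half-turn orbit, and Proposition 2 gives $r(\nu)<c\lambda$. In particular, $\nu>\nu_*$. Since $S_0>0$ implies $\Theta=0$, it remains to rule out $\Theta\ge0$.

Suppose that $\Theta\ge0$. Then (11) gives $\nu^2r(\nu)\ge-O(\lambda)$, so $r(\nu)=O(\lambda)$.

We claim that $\nu$ is bounded independently of $\lambda$ and $K$. Under (H2), this follows from $\lim\nu^2r<0$. Under (H1), Proposition 2 gives $\Phi\ge-O(\lambda)$, so $\nu^2\le-K\lambda\Phi=O(\Gamma)$. Consequently, $\nu$ lies within $o(1)$ of some $\nu_0\in\mathcal Z$, uniformly as $\lambda\to0$.

By (12), $r\ge-\lambda d/(2\nu)-O(\lambda\rho)$. Inserting this into (13) gives
$$\frac{\Phi}{1-S_0}\ \ge\ S_0\big(1-O(\lambda)\big)-\frac{\lambda d}{4\nu}-O(\lambda^2)\ \ge\ -\lambda\Big(\frac{d(\nu_0)}{4\nu_0}+o(1)\Big).$$
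Under (H2), this contradicts $\Phi<0$. Under (H1), it gives
$$\nu_0^2\le\Gamma\,\frac{\max\{d(\nu_0),0\}}{4\nu_0}+o(1),$$
which contradicts $\Gamma<\Gamma_2$. ∎

### 4.3 Almost Global Stability Analysis

**Theorem 1.** *For small $\lambda$, the closed loop (3) has the following properties.*

1. *Under (H1) or (H2), the equilibrium $(I,0,0)$ is AGAS for slow lags.*
2. *Property 1 persists under sufficiently small perturbations of the three-axis rate-loop matrices, including perturbations that couple the axes. The admissible size depends on $\lambda$ and $K$.*
3. *Suppose that $\nu_0\in\mathcal Z$ has $d(\nu_0)>0$ and $r'(\nu_0)>0$, and fix $\Gamma>4\nu_0^3/d(\nu_0)$. If $K\ge\Gamma/\lambda^2$, then for slow lags a nonempty open set of trajectories does not converge to $(I,0,0)$.*

*Proof.* We work with (7). Call a level $\nu>0$ *braking* if $\langle F\rangle>0$ for every frozen invariant measure with $|b|=\nu$. By Lemma 2 and continuity, the braking levels form an open set. This set contains $(0,\nu_*]$ by Proposition 4, and $(K,\infty)$ because $F>0$ there. Every other level belongs to the open set of levels $\nu>\nu_*$ whose axial orbit has $\Theta<0$.

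Let $\ell_0>0$ be small, as specified in Step 3. By compactness, there are levels $\ell_0<\dots<\ell_k=K+1$ and a number $0<\eta<\min\{\ell_0,1\}$ such that:

- each interval $[\ell_j,\ell_j+\eta]$ is braking;
- each interval $I_j=[\ell_{j-1},\ell_j+\eta]$ either is braking or has axial $\Theta<0$ throughout.

*Step 1: braking intervals.* On a compact interval of braking levels, Lemma 2 gives a time $T$ for which $\int_0^TF\,dt$ has a positive lower bound along frozen trajectories. The bound persists for small $\varepsilon$. By (8), $|b|^2$ then drops by at least a fixed multiple of $\varepsilon$ in time $T$. No trajectory can therefore stay in such an interval forever.

Moreover, $|b|$ varies by less than $\eta/2$ in time $T$ when $\varepsilon$ is small. Applying the preceding observation to $[\ell_j,\ell_j+\eta]$ gives
$$|b(t_0)|\le\ell_j\quad\Longrightarrow\quad |b(t)|\le\ell_j+\eta\ \text{ for all }t\ge t_0. \tag{18}$$

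*Step 2: intervals with axial $\Theta<0$.* Consider the frozen time-$T$ map on $\mathrm{SO}(3)\times\{|b|\in I_j\}$. At $S=0$, it multiplies small tilts, and also transverse area, by
$$\exp\Big(-\lambda\int_0^T\operatorname{Re}w\,dt\Big).$$
This factor tends to infinity uniformly as $T\to\infty$. The map fixes $b$, and it stretches the axial orbit by $\dot\theta(T)/\dot\theta(0)\ge1/3$.

We can thus choose $T$ and $\delta$ so that, on $\{S\le\delta\}$, the map multiplies both $S$ and volume by at least $4$. Since $S=0$ is invariant, we can decrease $\delta$ so that $\{S\ge\delta\}$ is mapped into $\{S\ge4\delta\}$. For small $\varepsilon$ and $|b|\in I_j$, the time-$T$ map of (7) then has Jacobian at least $2$ on $\{S\le\delta\}$, and preserves the inequality $S\ge\delta$.

Let $\mathcal E$ be the set of states whose trajectories have $|b|\in I_j$ for all $t\ge0$, and $S\le\delta$ at all nonnegative multiples of $T$. This set is compact. The time-$T$ map sends it into itself while at least doubling its volume, so it is null.

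Any other trajectory that stays in $I_j$ has $S\ge\delta$ at all large multiples of $T$. The frozen forward orbit of $\{S\ge\delta,\ |b|\in I_j\}$ is compact and avoids $S=0$. By Proposition 4, Lemma 2 applies to $F$ on this set. As in Step 1, with a multiple of $T$ as the averaging time, $|b|^2$ would then decrease without bound, which is impossible.

Thus only a null set of trajectories remains in any $I_j$ forever. Using (18) and descending through the intervals, we conclude that almost every trajectory eventually satisfies $|b|\le2\ell_0$ for all time.

*Step 3: small $b$.* For the frozen system with $b=0$, the map $X$ vanishes wherever $e$ does, so $X=O(|e|)$. The Lipschitz bound then gives $\dot x=O(\lambda|e|)$. Since $x=-A^{-1}Be+A^{-1}\dot x$,
$$y=e+O(\lambda|e|).$$
It follows that $\dot\Psi\le-\lambda|e|^2/2$. It also follows that the divergence of the frozen field at the half-turns is $-\lambda(\operatorname{tr}E+O(\lambda))>0$.

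By equivariance, the linear part of $b-\lambda CX$ at $(I,0)$ is a scalar combination of $b$ and $e$. The frozen field vanishes whenever $b=\lambda e$. Hence this linear part is $\kappa(b-\lambda e)$, where $\kappa=1+O(\lambda)>0$. Along (7), the function $V=K\Psi+\kappa|b|^2/(2\varepsilon)$ satisfies
$$\dot V=-\kappa\big(K\lambda|e|^2+|b|^2\big)+Ke\cdot\big(\tilde\omega-\kappa(b-\lambda e)\big).$$
This is negative definite on a neighborhood of $(I,0)$ that is independent of small $\varepsilon$. In particular, the equilibrium is asymptotically stable.

We can now choose $\sigma>0$, and then $\ell_0$, so that for $|b|\le2\ell_0$ and small $\varepsilon$:

- $\dot V$ is negative definite on $\{\Psi\le\sigma\}$;
- $\dot\Psi<0$ on $\{\sigma\le\Psi\le2-\sigma\}$;
- the field (7) has positive divergence on $\{\Psi\ge2-\sigma\}$.

By the volume argument of Step 2, only a null set of trajectories stays in the last region forever. Every other trajectory with $|b|\le2\ell_0$ enters the first region, remains there, and converges. This proves property 1.

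A small change of the rate-loop matrices is another perturbation covered by Lemma 1. It preserves the equilibrium, the equation for $b$, and the existence of a common compact absorbing set. Steps 1–3 use only that $\tilde\omega$ is $C^1$-close to the frozen field and vanishes at $(I,0)$. This proves property 2.

*Step 4: attracting false lock.* Under the hypotheses of property 3, choose $p$ and define $\nu_\pm$ by
$$\frac{2\nu_0^2}{\Gamma}<p<\frac{d(\nu_0)}{2\nu_0},\qquad \nu_\pm=\nu_0\pm\frac{\lambda p}{r'(\nu_0)} .$$
Then $r(\nu_\pm)=\pm\lambda p+O(\lambda^2)$. On the axial orbits, (12) gives $\Theta>0$ throughout $[\nu_-,\nu_+]$. Equations (9) and (13) give $\langle F\rangle<0$ at $\nu_-$ and $\langle F\rangle>0$ at $\nu_+$.

By Lemma 2 and continuity, there are $T,\delta,\eta>0$ with the following properties on
$$\mathcal B=\{S\le\delta,\ \nu_--\eta\le|b|\le\nu_++\eta\}.$$
The frozen time-$T$ map at least halves $S$. Also, $\int_0^TF\,dt$ is negative when $|b|$ is within $\eta$ of $\nu_-$, and positive when it is within $\eta$ of $\nu_+$. For small $\varepsilon$, the time-$T$ map of (7) therefore sends $\mathcal B$ into itself. Since $\mathcal B$ has nonempty interior and avoids $b=0$, this proves property 3. ∎

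**Corollary 1.** *Suppose that $h(i\nu)$ is nonzero and its phase has negative derivative for all $\nu>0$. For small $\lambda$ and slow lags, (3) is AGAS if $K\le\Gamma/\lambda^2$ with a fixed $\Gamma<\Gamma_2$. It is not AGAS if $K\ge\Gamma/\lambda^2$ with a fixed $\Gamma>\Gamma_2$.*

*Proof.* On $\mathcal Z$ we have $r'=-m\,(\arg h)'$, so $r'$ has the sign of $m$. If $m<0$, then $d<0$. Hence $d>0$ implies $r'>0$, and property 3 applies at the minimizer in (4). ∎

### 4.4 Comparison with the Single-Axis Loop

For completeness, we derive the classical false-lock threshold in the form needed here.

**Proposition 5.** *For small $\lambda$ and slow lags, the single-axis loop is AGAS if $K\le\Gamma/\lambda$ with a fixed $\Gamma<\Gamma_1$. If $K\ge\Gamma/\lambda$ with a fixed $\Gamma>\Gamma_1$, it has a periodic rotation, and a nonempty open set of its trajectories rotates forever.*

*Proof.* The reduction of Section 4.1 gives a system on the cylinder $(\theta,b)$, whose frozen motions lie in $S=0$. Levels $\nu\le\nu_*$ are braking by Proposition 2. For $\nu\ge\nu_*$, equations (9) and (13) give
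$$\langle F\rangle=\nu^2+K\lambda\big(r(\nu)/2+O(\lambda^2)\big).$$
In the first case this is always positive, and Steps 1 and 3 prove AGAS.

In the second case it is negative at a minimizer $\nu_1$ of the expression defining $\Gamma_1$. Step 1, with signs reversed, shows that trajectories starting with $b>\nu_1$ keep $b\ge\nu_1-\eta>\nu_*$. They remain in a compact annulus on which $\dot\theta>0$. The Poincaré–Bendixson theorem gives a periodic orbit. ∎

**Corollary 2.** *Fix $\Gamma>\Gamma_1$, and suppose that $K\ge\Gamma/\lambda$ and that (H1) or (H2) holds. For small $\lambda$ and slow lags, (3) is AGAS on SO(3), although its restriction to every axis is not. Moreover, no function decreases strictly along all its nonequilibrium trajectories.*

*Proof.* Combine Theorem 1 and Proposition 5. The periodic rotation is also a trajectory of (3), and no function can decrease strictly along it. ∎

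**Remark 1.** Since $\Gamma_2>0$, such gains $K$ exist for small $\lambda$ for every rate loop admitted in Section 3. For these controllers, the LMIs of [1] are infeasible, because they imply $\omega\to0$ on every trajectory. Enlarging the class of Lyapunov functions, as in [5], cannot help.

## 5 Case Study

### 5.1 Proportional Rate Control with a First-Order Lag

Let $K_\omega(s)=k/(1+\tau s)$ with $k,\tau>0$. Then
$$h(s)=\frac{k}{\tau s^2+s+k},\qquad r(\nu)=\frac{k(k-\tau\nu^2)}{(k-\tau\nu^2)^2+\nu^2}.$$
The only positive zero of $r$ is $\nu_0=\sqrt{k/\tau}$, and
$$d(\nu_0)=-\frac{k}{\nu_0}(1+2k\tau)<0,\qquad \lim_{\nu\to\infty}\nu^2r(\nu)=-\frac k\tau<0 .$$
Thus (H2) holds for all $k$ and $\tau$. Once $\lambda$ is fixed and small, **every** DC gain gives an AGAS loop on SO(3), provided the lag pole is slow enough. The same controller false-locks on each axis when $K$ exceeds approximately $\Gamma_1/\lambda$.

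### 5.2 A Fourth-Order Rate Loop

Let $h(s)=(1+s)^{-4}$. With $\nu=\tan\varphi$, we have $h(i\nu)=e^{-4i\varphi}\cos^4\varphi$. The minimum defining $\Gamma_1$ is attained at $\varphi=\pi/6$, and the only zero of $r$ with $d>0$ is at $\varphi=3\pi/8$. Therefore
$$\Gamma_1=\frac{64}{27},\qquad \Gamma_2=\frac{4\tan^3\varphi}{\cos^4\varphi\,(1-4\sin\varphi\cos^5\varphi)}\bigg|_{\varphi=3\pi/8}\approx2.7\times10^3 .$$
Corollary 1 applies. For slow lags and as $\lambda\to0$, the stability limit is approximately $2.4/\lambda$ on one axis and $2700/\lambda^2$ on SO(3).

## 6 Conclusion

Almost global stability of the single-axis loop is not necessary for almost global stability of a geometrized controller on SO(3). For identical rate loops, a small attitude gain and a slow lag pole, false lock is unstable to tilting over a wide range of DC gains. This raises the admissible DC gain from $\Gamma_1/\lambda$ to at least $\Gamma_2/\lambda^2$, to leading order, and removes the limit under (H2).

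The results are asymptotic. They give no numerical values for $\lambda_0$ or $\varepsilon_0$, and no bound on the recovery time. Rate loops that differ substantially between axes, and error functions that do not vanish at the half-turns, are not covered.

## References

[1] F. Aslam, H. Z. I. Khan, M. F. Haydar, S. Akhtar, J. Riaz. Geometrization of higher-order linear control laws for attitude control on SO(3). arXiv:2507.00997, 2025.

[2] F. Goodarzi, D. Lee, T. Lee. Geometric nonlinear PID control of a quadrotor UAV on SE(3). *European Control Conference*, 2013.

[3] D. H. S. Maithripala, J. M. Berg. An intrinsic PID controller for mechanical systems on Lie groups. *Automatica* 54, 2015.

[4] D. E. Zlotnik, J. R. Forbes. Higher order nonlinear complementary filtering on Lie groups. *IEEE Trans. Automat. Control* 64, 2019.

[5] F. Geyer, F. Tuttas, W. Fichter, T. Cunis. Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control. arXiv:2604.13727, 2026.

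[6] F. M. Gardner. *Phaselock Techniques*, 3rd ed. Wiley, 2005.

[7] J. Stensby. False lock and bifurcation in the phase locked loop. *SIAM J. Appl. Math.* 47, 1987.

[8] R. Mahony, T. Hamel, J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Automat. Control* 53, 2008.

[9] J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 2018.

[10] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 2001.

[11] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21, 1971; and Asymptotic stability with rate conditions II, same journal, 26, 1977.

[12] M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer, 1977.

[13] A. Vanderbauwhede, S. A. van Gils. Center manifolds and contractions on a scale of Banach spaces. *J. Funct. Anal.* 72, 1987.
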